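# Optimal Proposals for Additive Metropolis Chains on Log-Concave Targets, and Nearly Linear Mixing with Cauchy Increments in Non-Regular Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk Metropolis (RWM) and additive transformation based Markov chain Monte Carlo (TMCMC) both add a symmetric random increment to the current state. In non-regular cases, where the increment is not Gaussian or the target is discontinuous, such chains are often assessed by their expected squared jumping distance (ESJD). This one-step quantity does not in general control convergence.

We show that it nevertheless determines the best attainable mixing time for every log-concave target. Let $T$ be the reciprocal of the largest normalized ESJD over all symmetric increment laws. Every additive chain needs at least $T/256$ steps from some warm start, and a suitable one mixes from all warm starts in $T$ steps, up to logarithmic factors. Its increment is a linear combination of independent Cauchy variables, multiplied by a single random scale. Neither smoothness nor independence of coordinates is assumed.

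In particular, independent Cauchy increments with a common random scale sample every isotropic unconditional log-concave distribution on $\mathbb R^d$ in $d\,\mathrm{polylog}\,d$ steps from a warm start. On one such distribution, Gaussian RWM with any covariance, additive TMCMC with random signs and any step law, and the random-scan Gibbs sampler all need at least of order $d^2$ steps.

## 1 Introduction

Optimal scaling theory usually fixes the shape of a proposal and asks for its best size. For smooth product targets, Roberts, Gelman and Gilks (1997) showed that a well-scaled Gaussian random walk explores the target in order $d$ steps. For discontinuous targets the shape becomes important. On a cube, light-tailed increments in all coordinates need order $d^2$ steps, and updating fewer coordinates is faster (Neal, Roberts and Yuen, 2012).

Dey and Bhattacharya (2019) studied these non-regular cases for the additive TMCMC of Dutta and Bhattacharya (2014), which moves all coordinates using one random magnitude. They considered heavy-tailed step laws and product targets with bounded support, and compared their chain with the Cauchy RWM of Neal and Roberts (2011). They also cautioned that a larger ESJD need not bring a chain closer to its target.

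Their comparisons raise two general questions. Given a possibly dependent and discontinuous target, how fast can an additive chain be if every increment law is allowed? Which law attains that speed? We answer both, up to logarithmic factors, for all log-concave targets. The next section makes the questions precise.

## 2 Additive chains and the ESJD criterion

Let $\pi=e^{-U}$ be a log-concave probability density on $\mathbb R^d$ with covariance matrix $\Sigma$. The convex function $U$ is lower semicontinuous and may equal $+\infty$. The letters $c,C$ denote positive universal constants, whose values may change between occurrences.

For a law $Q$ invariant under $z\mapsto-z$, the *additive chain* $P_Q$ proposes $x+Z$, with $Z\sim Q$, and accepts with probability $\min\{1,\pi(x+Z)/\pi(x)\}$. Additive TMCMC corresponds to $Z=\epsilon b$, where $\epsilon>0$ and $b$ is a vector of independent signs. The Dirichlet form is
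$$\mathcal E_Q(F)=\frac12\iint\big(F(x+z)-F(x)\big)^2\min\{\pi(x),\pi(x+z)\}\,dx\,Q(dz).$$
For $M\ge1$ and $0<\delta\le1/2$, let $t_{\rm mix}(P;M,\delta)$ be the least $k$ such that $\|\rho P^k-\pi\|_{TV}\le\delta$ for every initial law $\rho\le M\pi$.

For a log-concave density $\nu$, put
$$a_\nu(z)=\int\min\{\nu(x),\nu(x+z)\}\,dx,\qquad \|z\|_\nu=\int|\partial_z\nu|,$$
where the derivative is understood as a measure. Thus $a_\nu(z)$ is the stationary acceptance rate of the move $z$, and $\|\cdot\|_\nu$ is a norm.

**Lemma 2.1.** *For every log-concave density $\nu$,*
$$1-\tfrac12\|z\|_\nu\le a_\nu(z)\le e^{-\|z\|_\nu/2},\qquad a_\nu(z)\,zz^{\top}\preceq4\operatorname{Cov}(\nu).$$

*Proof.* On each line parallel to $z$, the superlevel sets of $\nu$ are intervals. Integrating over lines and levels gives $a_\nu(sz)=\int(l-s)_+\,\omega(dl)$ for $s\ge0$. Here $l$ is the length of an interval in units of $z$, and $\omega$ has mass $\|z\|_\nu/2$. This proves the lower bound and shows that the right derivative at $s=0$ is $-\|z\|_\nu/2$. The function $s\mapsto a_\nu(sz)$ is log-concave by Prékopa's theorem, which proves the upper bound.

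Finally, couple $X,X'\sim\nu$ so that $X'=X+z$ with probability at least $a_\nu(z)$. Then $a_\nu(z)(\theta\cdot z)^2\le E(\theta\cdot(X'-X))^2\le4\operatorname{Var}(\theta\cdot X)$. ∎

Define the normalized ESJD in the worst direction, and the complexity that it suggests, by
$$\gamma(Q)=\min_{\theta\ne0}\frac{\int(\theta\cdot z)^2a_\pi(z)\,Q(dz)}{\theta^\top\Sigma\theta},\qquad T(\pi)=\frac1{\sup_Q\gamma(Q)}.$$
Lemma 2.1 gives $a_\pi(z)z^\top\Sigma^{-1}z\le4$, so $T(\pi)\ge d/4$.

Our main result, Theorem 3, identifies $T(\pi)$ as the optimal mixing time of additive chains, up to logarithms. The upper bound is attained by the following algorithm, which uses one evaluation of the unnormalized target per step.

**Algorithm 2.1** (Cauchy directions with a single random scale). Fix vectors $z_1,\dots,z_n\in\mathbb R^d$. From the state $x$:

- Draw independent standard Cauchy variables $\xi_0,\xi_1,\dots,\xi_n$, and set $\epsilon=e^{\xi_0}$.
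- Propose $x^*=x+\epsilon\sum_{j=1}^n\xi_jz_j$.
- Move to $x^*$ with probability $\min\{1,\pi(x^*)/\pi(x)\}$, and otherwise stay at $x$.

A large ESJD alone is not enough. Theorem 4 gives a proposal whose ESJD is within a constant of the maximum, but whose mixing time is at least $cd\,T(\pi)$.

## 3 An overview of earlier work

### 3.1 Scaling for discontinuous product targets

Neal, Roberts and Yuen (2012) proved a reflected diffusion limit on the time scale $d^2$ and discussed the limitations of ESJD. Neal and Roberts (2011) used ESJD to tune independent Cauchy increments for discontinuous product targets, at a scale of order $1/(d\log d)$. Dey and Bhattacharya (2019) instead removed the boundary by a logit transformation and obtained the time scale $d$ for additive TMCMC.

Algorithm 2.1 combines the increments of Neal and Roberts with the single random magnitude of TMCMC. For other benefits of random step sizes, see Grazzi, Livingstone and Riou-Durand (2026).

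### 3.2 Mixing bounds for log-concave targets

For smooth, strongly convex $U$ with condition number $\kappa$, relaxation times $O(\kappa d)$ are known for Gaussian RWM (Andrieu, Lee, Power and Wang, 2024) and for Gibbs sampling (Ascolani, Lavenant and Zanella, 2024).

For isotropic convex bodies, the general warm-start bounds for the ball walk and hit-and-run are of order $d^2$, up to logarithms (Kannan, Lovász and Simonovits, 1997; Chen and Eldan, 2026; Zhang, 2026). Kook and Vempala (2026) obtained relaxation times $O(d^2\log d)$ for hit-and-run and $O(d^3\log d)$ for coordinate hit-and-run.

These results concern specified proposals. We know of no earlier determination of the optimum over all increment laws for each log-concave target. Nor do we know of a nearly linear bound for all unconditional bodies using only membership queries.

### 3.3 Methods taken from earlier work

The closest argument to ours is that of Kook and Vempala (2026), who analyse line samplers by duality, using vector fields that vanish on the boundary. We pair a vector field with a fractional Sobolev norm along lines. In that norm, a nonzero boundary value costs only a logarithm.

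The vector field comes from the classical $L^2$ method with Bochner's formula. Our trace inequality adapts the transport arguments of Cordero-Erausquin (2002) and Maggi and Villani (2005). We use the stochastic localization of Eldan (2013), as Chen and Eldan (2026) did for hit-and-run. Our variance decomposition iterates the argument of Klartag (2023, Lemma 3.1). Restriction to a convex set with high acceptance probability is familiar from Kannan, Lovász and Simonovits (1997), and the passage to the epigraph of $U$ is that of slice sampling.

Section 4 proves the fractional inequality, and Section 5 applies it to Cauchy increments. Section 6 determines the optimal complexity. Section 7 compares the result with standard samplers, and Section 8 concludes.

## 4 A fractional Poincaré inequality for strongly log-concave densities

### 4.1 Published results used in the proofs

Write $C_P(\nu)$ for the best constant in $\operatorname{Var}_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$. Write $H(\cdot|\cdot)$ for relative entropy, and $\nu_K$ for $\nu$ conditioned on $K$. A density $\nu$ is *$t$-strongly log-concave* if $\nu e^{t|x|^2/2}$ is log-concave.

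**(F1)** If $\nu$ is $t$-strongly log-concave, then $C_P(\nu)\le1/t$, and $\nu*N(0,sI)$ is $t/(1+ts)$-strongly log-concave. Also, $C_P$ is subadditive under convolution. See Klartag (2023) for these standard facts.

**(F2)** For log-concave $\nu$ on $\mathbb R^m$, $m\ge2$, one has $C_P(\nu)\le C\log m\,\|\operatorname{Cov}(\nu)\|_{op}$ (Klartag, 2023).

**(F3)** $\operatorname{Var}_\pi U\le d$ (see Fradelizi, Madiman and Wang, 2016).

**(F4)** For 1-Lipschitz $f$, $\int\exp\{c|f-\nu f|/\sqrt{C_P(\nu)}\}\,d\nu\le2$ (Gromov and Milman, 1983).

**(F5)** Let $(X_0,X_1)$ be an optimal coupling for quadratic cost, and let $\nu$ be log-concave. Then $H(\mathrm{law}((1-s)X_0+sX_1)\,|\,\nu)$ is convex in $s\in[0,1]$ (Ambrosio, Gigli and Savaré, 2008, Section 9.4). If $\rho,\sigma$ are compactly supported densities, $\rho$ is $C^1$, and $\Phi$ is the optimal map from $\rho$ to $\sigma$, then (Cordero-Erausquin, 2002)
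$$\int\sigma\log\sigma\ge\int\rho\log\rho+\int\nabla\rho(x)\cdot(\Phi(x)-x)\,dx .$$

**(F6)** Let $\nu=e^{-V}$ be smooth, positive and $t$-strongly log-concave, and put $\mathcal L=\Delta-\nabla V\cdot\nabla$. Then $\{\mathcal Lu:u\in C_c^\infty\}$ is dense among the mean-zero functions of $L^2(\nu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). For such $u$, Bochner's formula gives
$$\int(\mathcal Lu)^2d\nu\ge\int\big(\|\nabla^2u\|_{HS}^2+t|\nabla u|^2\big)d\nu .$$

**(F7)** A real log-concave variable $X$ satisfies $EX^2\le C(E|X|)^2$. If its variance is 1, its density is at most 1 (Lovász and Vempala, 2007).

### 4.2 A dimension-free trace inequality

**Lemma 4.1.** *Let $\nu=e^{-V}$ be as in (F6), and let $\|w\|_\nu\le1$. For $g\in C_c^\infty$,*
$$\int|\partial_wV|\,g^2\,d\nu\le10\int g^2d\nu+\frac{32}t\int|\nabla g|^2d\nu .$$

*Proof.* Normalize $g$ so that $\rho=g^2\nu$ is a probability density. For either sign, Lemma 2.1 gives
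$$\nu\{y:V(y\pm w/4)>V(y)+1\}\le\frac{1/8}{1-e^{-1}}<\frac15 .$$
Hence there is a bounded set $S$ with $\nu(S)\ge1/2$ on which $V(y\pm w/4)\le V(y)+1$ for both signs.

Let $\Phi$ be the optimal map from $\rho$ to $\nu_S$, and put
$$v(x)=\Phi(x)-x,\qquad R(x)=V(\Phi(x))-V(x)-\nabla V(x)\cdot v(x).$$
Strong convexity gives $R\ge t|v|^2/2$. Comparing $V(\Phi(x)\pm w/4)$ with the tangent plane at $x$ gives $R\ge|\partial_wV|/4-1$.

Add $\int V\,d\nu_S=\int V(\Phi)\,d\rho$ to the inequality in (F5), and use the average of the two bounds on $R$:
$$\log2\ge H(\nu_S|\nu)\ge H(\rho|\nu)+\int\Big(2g\nabla g\cdot v+\frac t4g^2|v|^2\Big)d\nu+\frac18\int|\partial_wV|\,d\rho-\frac12 .$$
Here $H(\rho|\nu)\ge0$, and the expression in parentheses is at least $-4|\nabla g|^2/t$. ∎

### 4.3 The inequality along lines

Define
$$\mathcal H_{\nu,w}(G)=\int_{-1}^1\!\int\big(G(x+sw)-G(x)\big)^2\min\{\nu(x),\nu(x+sw)\}\,dx\,\frac{ds}{s^2}.$$

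**Lemma 4.2.** *Let $\nu$ be any $t$-strongly log-concave density. Suppose that $\|w_j\|_\nu\le1$, $\lambda_j>0$, $\sum_j\lambda_jw_jw_j^\top=I$, and $0<\eta_j\le1/2$. For bounded $C^1$ functions $G$ with bounded gradient,*
$$\operatorname{Var}_\nu G\le\frac Ct\sum_j\lambda_jD_j,\qquad D_j=\log(1/\eta_j)\,\mathcal H_{\nu,w_j}(G)+\eta_j\int(\partial_{w_j}G)^2d\nu .$$

*Proof.* Convolution does not increase $\|\cdot\|_\nu$, and the integrals in the statement are continuous under $L^1$ convergence of $\nu$. By (F1), we may therefore assume that $\nu=e^{-V}$ is smooth and positive.

Fix $g\in C_c^\infty$ and a line $x+sw_j$, $s\in\mathbb R$. On this line, write $\nu$ as the integral of the indicators of its superlevel intervals. Cut each interval at the points of a uniformly shifted copy of $\mathbb Z$, and apply Lemma A.1 of the Appendix to each piece. Cauchy–Schwarz over pieces, shifts, levels and lines yields
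$$\Big(\int g\,\partial_{w_j}G\,d\nu\Big)^2\le CD_j\int\Big(g^2|\partial_{w_j}V|+2g^2+|\partial_{w_j}(g^2)|\Big)d\nu .$$
In the last integral, the first term comes from the endpoints of the superlevel intervals and the second from the cuts.

Lemma 2.1 and (F1) give $|w_j|^2\le8/t$. Together with Lemma 4.1, this gives
$$\Big(\int g\,\partial_{w_j}G\,d\nu\Big)^2\le CD_j\int\big(g^2+t^{-1}|\nabla g|^2\big)d\nu .\tag{4.1}$$

Now take $u\in C_c^\infty$ and $g_j=\partial_{w_j}u$. Then $\sum\lambda_jg_j^2=|\nabla u|^2$ and $\sum\lambda_j|\nabla g_j|^2=\|\nabla^2u\|_{HS}^2$. Integration by parts, (4.1) and (F6) give
$$\Big(\int G\,\mathcal Lu\,d\nu\Big)^2=\Big(\sum_j\lambda_j\int g_j\,\partial_{w_j}G\,d\nu\Big)^2\le\frac Ct\Big(\sum_j\lambda_jD_j\Big)\int(\mathcal Lu)^2d\nu .$$
Let $\mathcal Lu\to G-\nu G$ in $L^2(\nu)$. ∎

## 5 Cauchy increments for general log-concave targets

### 5.1 Formal result

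Assume that
$$\|z_j\|_\pi\le1\quad(1\le j\le n),\qquad\frac1n\sum_{j=1}^nz_jz_j^\top\succeq\gamma\Sigma\quad\text{for some }\gamma>0.\tag{5.1}$$
By Lemma 2.1, the first condition holds whenever each move $z_j$ has acceptance rate at least $e^{-1/2}$. The same lemma shows that (5.1) forces $\gamma\le8/d$. Let $\mathcal E_\tau$ be the Dirichlet form for the increment $Z_\tau=(\tau/n)\sum_{j=1}^n\xi_jz_j$.

**Theorem 1.** *Assume (5.1). Let $0<\delta\le1/2$ and $L=\log(16n/(\gamma\delta))$. Every measurable $F:\mathbb R^d\to[0,1]$ satisfies*
$$\operatorname{Var}_\pi F\le\frac{CL^{14}}\gamma\int_{e^{-CL}}^1\mathcal E_\tau(F)\,\frac{d\tau}\tau+\delta.\tag{5.2}$$
*At the single scale $\tau=c\delta/L^4$, it also satisfies*
$$\operatorname{Var}_\pi F\le\frac{CL^{10}}{\gamma\delta^2}\,\mathcal E_\tau(F)+\delta.\tag{5.3}$$

The proof occupies Sections 5.2–5.5.

### 5.2 Passing to the epigraph

After a linear change of variables, $n^{-1}\sum z_jz_j^\top=I_d$ and $\Sigma\preceq I_d/\gamma$. Put
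$$\Omega=\{x=(x_0,x')\in\mathbb R\times\mathbb R^d:x_0\ge U(x')\},\qquad\mu(x)=e^{-x_0}1_\Omega(x).$$
Under $\mu$, the vector $x'$ has law $\pi$, and $x_0-U(x')$ is an independent standard exponential variable. Regard $F$ as a function of $x$ through $x'$, and identify $z_j$ with $(0,z_j)$.

Set $z_0=(1,0)$, $p_0=1$, and $p_j=1/n$ for $j\ge1$. Then
$$\sum_{j=0}^np_jz_jz_j^\top=I_{d+1},\qquad\|z_0\|_\mu=2,\qquad\|z_j\|_\mu=\|z_j\|_\pi\le1\quad(j\ge1).$$
By (F3), $\|\operatorname{Cov}(\mu)\|_{op}\le2\max\{1/\gamma,d+1\}\le32/\gamma$. Hence (F2) gives
$$C_P(\mu)\le\Theta:=C\log(2d)/\gamma .$$

Let $\zeta$ have density $e^{-|s|}/2$, independently of the $\xi_j$. For $0<\tau\le1/2$, define
$$W=\tau\zeta z_0+Z_\tau=\sum_{j=0}^nW_jz_j,\qquad\Gamma_\tau(x)=E\big[(F(x+W)-F(x))^21_\Omega(x+W)\big],$$
where $W_0=\tau\zeta$ and $W_j=\tau\xi_j/n$. Integrating over $x_0$ produces the weight $\min\{\pi(x'),e^{\tau\zeta}\pi(x'+Z_\tau)\}$. Since $E\max\{1,e^{\tau\zeta}\}\le3/2$,
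$$\int\Gamma_\tau\,d\mu\le3\mathcal E_\tau(F).\tag{5.4}$$

We also need an elementary tail bound. Let $\chi_1,\dots,\chi_N\ge0$ satisfy $P(\chi_j>s)\le\alpha_j/s$ for all $s>0$, with $\sum\alpha_j\le\alpha\le1$. Without any independence,
$$E\min\Big\{1,\sum_j\chi_j\Big\}\le\sum_j\alpha_j\log(e/\alpha_j)\le\alpha\log(eN/\alpha).\tag{5.5}$$

### 5.3 One Cauchy step controls all the line energies

**Lemma 5.1.** *Let $\nu$ be $t$-strongly log-concave and supported in $\Omega$, with $\|z_j\|_\nu\le1/(10r)$ for $0\le j\le n$. Let $0<\beta\le1/10$ and $0<\tau\le\min\{1/2,\,c\beta r/\log^2(n/\beta)\}$. There is a convex set $K$ with $\nu(K)\ge1-\beta$ such that*
$$\operatorname{Var}_{\nu_K}F\le\frac{C\log(nr/\tau)}{t\tau^2}\int\Gamma_\tau\,d\nu .\tag{5.6}$$
*Moreover, for $X\sim\nu$,*
$$t\,|\operatorname{Cov}(F(X),X)|^2\le2\operatorname{Var}_{\nu_K}F+14\sqrt\beta\,\operatorname{Var}_\nu F.\tag{5.7}$$

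*Proof.* **The set $K$.** The function $l_j(x)=\sup\{s\ge0:x\pm sz_j\in\Omega\}$ is concave on $\Omega$, so $1/l_j$ is convex. Choose $\alpha=c_1/\log(2n)$, with $c_1$ a universal constant so small that $\alpha\log(e(n+1)/\alpha)\le1/2$. Define the convex set
$$K=\Big\{x\in\Omega:\tau\sum_{j=0}^n\frac{p_j}{l_j(x)}\le\alpha\Big\}.$$

By convexity, $x+W\in\Omega$ whenever $\sum|W_j|/l_j(x)\le1$. Since $P(|W_j|>s)\le\tau p_j/s$, inequality (5.5) gives
$$q(x):=P(x+W\in\Omega)\ge1/2\qquad(x\in K).$$

Lemma 2.1 gives $\nu\{l_j<s\}\le s\|z_j\|_\nu\le s/r$. Applying (5.5) under $\nu$, we get $\nu(K^c)\le\alpha'\log(e(n+1)/\alpha')$ with $\alpha'=2\tau/(\alpha r)$. This is at most $\beta$ if the constant $c$ in the hypothesis is small enough.

Also $a_{\nu_K}(rz_j)\ge a_\nu(rz_j)-2\beta\ge3/4>e^{-1/2}$. Therefore $\|rz_j\|_{\nu_K}\le1$.

**Smoothing $F$.** Define
$$G(x)=\frac{E[F(x+W)1_\Omega(x+W)]}{q(x)}.$$
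The density of each $W_j$ has a bounded logarithmic derivative, and the $z_j$ span $\mathbb R^{d+1}$. Hence $G$ is $C^1$, takes values in $[0,1]$, and has bounded gradient. On $K$, Jensen's inequality gives $(F-G)^2\le2\Gamma_\tau$.

Fix $x\in K$ and put $\Psi(w)=(F(x+w)-G(x))1_\Omega(x+w)$. Then $E\Psi(W)=0$ and $E\Psi(W)^2\le\Gamma_\tau(x)$. For every $y$,
$$E\Psi(W+y)=q(x+y)\big(G(x+y)-G(x)\big).\tag{5.8}$$
The variables $\psi_j(W_j)=E[\Psi(W)\mid W_j]$ are mutually orthogonal projections of $\Psi(W)$. Their variances $v_j(x)$ therefore satisfy
$$\sum_{j=0}^nv_j(x)\le\Gamma_\tau(x).\tag{5.9}$$

**Shifts of a Cauchy variable.** Let $f_\eta$ be the Cauchy density of scale $\eta$. Suppose $\int\psi f_\eta=0$ and $\int\psi^2f_\eta=v$, and put $m(s)=\int\psi(y+s)f_\eta(y)\,dy$. We claim that
$$m(s)^2\le\frac{vs^2}{2\eta^2},\qquad\int_{\mathbb R}\frac{m(s)^2}{s^2}\,ds\le\frac{15v}\eta.\tag{5.10}$$
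The first bound follows from Cauchy–Schwarz, because the $\chi^2$ divergence of $f_\eta(\cdot-s)$ from $f_\eta$ is $s^2/(2\eta^2)$. It bounds the integral over $|s|\le\eta$ by $v/\eta$. For $|s|>\eta$, use $s^{-2}\le7f_\eta(s)/\eta$ and
$$\int m^2f_\eta\le\int\psi^2\,(f_\eta*f_\eta)=\int\psi^2f_{2\eta}\le2v .$$

If $f_\eta$ is replaced by the density of $\zeta$, Cauchy–Schwarz gives instead $m(s)^2\le v(e^{|s|}-1)^2\le3vs^2$ for $|s|\le1$.

**Proof of (5.6).** Apply Lemma 4.2 to $\nu_K$ with
$$(w_0,\lambda_0,\eta_0)=\Big(\tau z_0,\frac1{\tau^2},\frac12\Big),\qquad(w_j,\lambda_j,\eta_j)=\Big(rz_j,\frac1{nr^2},\frac\tau{nr}\Big)\quad(j\ge1).$$
Note that $W_0z_0=\zeta w_0$ and $W_jz_j=\eta_j\xi_jw_j$.

Only pairs of points in $K$ contribute to $\mathcal H_{\nu_K,w_j}$, so (5.8) applies with $q\ge1/2$. The shift estimates, which also bound $m'(0)^2$, give
$$\lambda_0D_0\le\frac C{\tau^2}\int v_0\,d\nu_K,\qquad\lambda_jD_j\le\frac{C\log(nr/\tau)}{r\tau}\int v_j\,d\nu_K\quad(j\ge1).$$
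By (5.9) and $\tau\le r$, this proves (5.6) with $G$ in place of $F$ on the left. Lemma 2.1 gives $t\tau^2=t|w_0|^2\le8$. The bound $(F-G)^2\le2\Gamma_\tau$ on $K$ then proves it for $F$.

**Proof of (5.7).** Let $f=\theta\cdot(X-EX)$ with $|\theta|=1$, and let $b=\nu_KF$. Applying (F1) to $f$ and $f^2$ gives $Ef^2\le1/t$ and $Ef^4\le5/t^2$. Also $\int(F-b)^2d\nu\le3\operatorname{Var}_\nu F$.

Split $\int(F-b)f\,d\nu$ over $K$ and $K^c$. By Cauchy–Schwarz, the squares of the two parts are at most $t^{-1}\operatorname{Var}_{\nu_K}F$ and $3\sqrt{5\beta}\,t^{-1}\operatorname{Var}_\nu F$. Maximizing over $\theta$ proves (5.7). ∎

### 5.4 Acceptance rates under Gaussian localization

Let $X\sim\mu$, and let $B_t$ be an independent standard Brownian motion in $\mathbb R^{d+1}$. Write $\mu_t$ for the conditional law of $X$ given $Y_t=tX+B_t$. Its density is proportional to $e^{Y_t\cdot x-t|x|^2/2}\mu(x)$, so it is $t$-strongly log-concave. Conditioning also on earlier observations does not change it.

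**Lemma 5.2.** *For $t\ge1/\Theta$, $0<\varepsilon\le1/2$ and $0\le j\le n$, with probability at least $1-\varepsilon$,*
$$\|z_j\|_{\mu_t}\le C\sqrt{\Theta t}\,\log^2(4/\varepsilon).$$

*Proof.* Write $z=z_j$ and $Y=Y_t/t$, and let $\varphi_x$ be the $N(x,I/t)$ density. Put
$$D=C_2\sqrt\Theta\log(4/\varepsilon),\qquad s=\frac1{2D\sqrt t},\qquad v=\frac{sz}2,$$
where $C_2$ is a large universal constant. Lemma 2.1, applied to $z/2$, gives $|z|\le D$. Thus $s\le1/2$ and $|v|\le1/\sqrt t$.

Let $\mathcal B$ be the set of values of $Y$ for which $a_{\mu_t}(v)\le10^{-5}\varepsilon^4$. Outside $\mathcal B$, the upper bound in Lemma 2.1 gives the assertion. Suppose, for a contradiction, that $P(Y\in\mathcal B)>\varepsilon$. The sets
$$A=\Big\{x\in\Omega:\int_{\mathcal B}\varphi_x\ge\varepsilon/2\Big\},\qquad S=\{x\in\Omega:x+z/2\in\Omega\}$$
then satisfy $\mu(A)\ge\varepsilon/2$ and $\mu(S)\ge a_\mu(z/2)\ge1/2$.

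By (F4) and Jensen's inequality, $|\mu_Af-\mu_Sf|\le D/2$ for every 1-Lipschitz $f$. Kantorovich duality gives a coupling of $\mu_A$ and $\mu_S$ whose points are within distance $D$ with probability at least $1/2$. Condition on that event. The new marginals are supported in $A$ and $S$, and are bounded by $(4/\varepsilon)\mu$. Their quadratic Wasserstein distance is at most $D$.

Let $(X_0,X_1)$ be their optimal coupling, and put $X_s=(1-s)X_0+sX_1$. By convexity, both $X_s$ and $X_s+v$ lie in $\Omega$. By Chebyshev's inequality, with probability at least $3/4$ the point $X_s$ belongs to
$$A'=\{x\in\Omega:x+v\in\Omega,\ \operatorname{dist}(x,A)\le1/\sqrt t\}.$$
By (F5), the law of $X_s$ has entropy at most $\log(4/\varepsilon)$ relative to $\mu$. Data processing gives $\frac34\log(1/\mu(A'))\le\log(8/\varepsilon)$. Hence $\mu(A')\ge(\varepsilon/8)^2$.

For $x\in A'$, choose $\bar x\in A$ with $|x-\bar x|\le1/\sqrt t$. Since $\int\varphi_{\bar x}^2/\varphi_x=e^{t|x-\bar x|^2}$, Cauchy–Schwarz gives
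$$(\varepsilon/2)^2\le(e+e^4)\int_{\mathcal B}\min\{\varphi_x,\varphi_{x+v}\}.$$
Also $\mu(x+v)\ge\mu(x)/e$ on $A'$. Therefore
$$E\big[1_{\mathcal B}(Y)a_{\mu_t}(v)\big]=\int\!\!\int_{\mathcal B}\min\{\mu(x)\varphi_x(y),\mu(x+v)\varphi_{x+v}(y)\}\,dy\,dx\ge\frac{\varepsilon^4}{256e(e+e^4)}.$$
This exceeds $10^{-5}\varepsilon^4$, contradicting the definition of $\mathcal B$. ∎

### 5.5 Proof of Theorem 1

**Decomposition of the variance.** Put
$$t_k=2^k/\Theta,\qquad V_k=E\operatorname{Var}_{\mu_{t_k}}F,\qquad m_k=\operatorname{Cov}_{\mu_{t_k}}(F(X),X).$$
The gradient of $\mu_{t_k}F$ as a function of $Y_{t_k}$ is $m_k$.

By (F1), $Y_{t_0}$ has Poincaré constant at most $t_0^2\Theta+t_0=2t_0$. Conditionally on $Y_{t_{k-1}}$, the vector $Y_{t_k}$ has Poincaré constant at most $2t_{k-1}$. Hence
$$\operatorname{Var}_\pi F-V_0\le2t_0E|m_0|^2,\qquad V_{k-1}-V_k\le2t_kE|m_k|^2 .$$
For every $J\ge0$, it follows that
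$$\operatorname{Var}_\pi F\le V_J+2\sum_{k=0}^Jt_kE|m_k|^2.\tag{5.11}$$
By Cauchy–Schwarz and (F1), we always have $t_k|m_k|^2\le\operatorname{Var}_{\mu_{t_k}}F\le1/4$.

**The terminal variance.** Let $\bar F(x')=EF(x'+Z_\tau)$. Then $|\partial_{z_j}\bar F|\le n/\tau$ for each $j$, so $|\nabla\bar F|\le n/\tau$. By Lemma 2.1 and (5.5), the stationary rejection rate of $Z_\tau$ is at most $\tau\log(en/\tau)$. Therefore
$$\int(F-\bar F)^2d\pi\le2\mathcal E_\tau(F)+\tau\log(en/\tau).$$
Applying (F1) to $\bar F$ gives
$$V_J\le4\mathcal E_\tau(F)+2\tau\log(en/\tau)+\frac{2n^2}{\tau^2t_J}.$$
We can thus choose $\tau_*=e^{-CL}$, and then $J\le CL$, so that
$$V_J\le4\mathcal E_\tau(F)+\delta/4\qquad(\tau_*/2\le\tau\le\tau_*).\tag{5.12}$$

**The intermediate scales.** Set $r_k=2^{-k/2}/(CL^2)$. By Lemma 5.2, for each $k\le J$, the bounds $\|z_j\|_{\mu_{t_k}}\le1/(10r_k)$ hold for all $j$ outside an event of probability $\delta/(8(J+1))$. Put
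$$\beta=\big(56(J+1)\big)^{-2},\qquad\tau_k=\frac{c\beta r_k}{\log^2(n/\beta)} .$$
Then $t_k\tau_k^2\ge c/(\Theta L^{12})$ and $\log(nr_k/\tau_k)\le CL$.

Fix $u\in[2^{-1/2},1]$. Outside the exceptional event, apply Lemma 5.1 to $\mu_{t_k}$ with $\tau=u\tau_k$. Using $E\mu_{t_k}=\mu$, (5.4) and $V_k\le\operatorname{Var}_\pi F$, we obtain
$$t_kE|m_k|^2\le C\Theta L^{13}\mathcal E_{u\tau_k}(F)+\frac{\operatorname{Var}_\pi F}{4(J+1)}+\frac\delta{32(J+1)} .$$
Insert this and (5.12) into (5.11), and absorb the variance terms on the left:
$$\operatorname{Var}_\pi F\le8\mathcal E_{u\tau_*}(F)+C\Theta L^{13}\sum_{k=0}^J\mathcal E_{u\tau_k}(F)+\delta .$$
The intervals $[2^{-1/2}\tau_k,\tau_k]$ have disjoint interiors and lie in $[e^{-CL},1]$. Also $\Theta\le CL/\gamma$. Averaging against $du/u$ proves (5.2).

**A single scale.** Inequality (5.11) with $J=0$ gives $\operatorname{Var}_\pi F\le3V_0$. Apply Lemma 5.1 to $\nu=\mu_{t_0}$ with $r=r_0$, $\beta=\delta/10$ and $\tau=c\delta/L^4$. This is allowed outside an event of probability $\delta/8$. Since $\operatorname{Var}_\nu F\le\operatorname{Var}_{\nu_K}F+\beta$,
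$$V_0\le C\Theta L\tau^{-2}\mathcal E_\tau(F)+\delta/10+\delta/32 .$$
This proves (5.3). ∎

### 5.6 Mixing time

**Theorem 2.** *Suppose that $hz_1,\dots,hz_n$ satisfy (5.1) for some $h>0$. Let $P$ be the kernel of Algorithm 2.1 with vectors $z_1,\dots,z_n$. With $L=\log(16nM/(\gamma\delta))$,*
$$t_{\rm mix}(P;M,\delta)\le C\gamma^{-1}L^{15}\big(L+|\log h|\big)^2 .$$

The algorithm does not need to know $h$, $\gamma$, $M$ or $\delta$.

*Proof.* Write $P=P_Q$ and $\epsilon=h\tau/n$. For $e^{-CL}\le\tau\le1$, the density of $\log\epsilon$ is at least $c(L+|\log h|)^{-2}$. Apply (5.2) with $\delta_1=\delta^2/M^2$ in place of $\delta$. For $0\le F\le1$, it gives
$$\operatorname{Var}_\pi F\le A\,\mathcal E_Q(F)+\delta_1,\qquad A=C\gamma^{-1}L^{14}(L+|\log h|)^2\ge1 .$$

The operator $P$ is positive semidefinite on $L^2(\pi)$. Indeed, the accepted moves contribute
$$\int_0^\infty\big\langle f1_{\{\pi>s\}},\,Q*(f1_{\{\pi>s\}})\big\rangle_{L^2(dx)}\,ds$$
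to $\langle f,Pf\rangle_\pi$, and the Fourier transform of $Q$ is nonnegative. The rejected moves also contribute a nonnegative amount. Thus $P^2\preceq P$, and $\operatorname{Var}_\pi PF\le\operatorname{Var}_\pi F-\mathcal E_Q(F)$.

For $\rho\le M\pi$, the functions $F_k=M^{-1}P^k(d\rho/d\pi)$ take values in $[0,1]$. Hence
$$\operatorname{Var}_\pi F_{k+1}-\delta_1\le(1-1/A)(\operatorname{Var}_\pi F_k-\delta_1).$$
For $k\ge A\log(1/\delta_1)$, the $\chi^2$ divergence of $\rho P^k$ from $\pi$ is at most $2M^2\delta_1=2\delta^2$. The total variation distance is then at most $\delta$. ∎

## 6 Optimal complexity over all proposal distributions

### 6.1 Matching bounds for every log-concave target

**Lemma 6.1.** *Let $P$ be reversible with respect to $\pi$, and suppose $f$ has a log-concave density under $\pi$. If the stationary chain satisfies $E(f(X_1)-f(X_0))^2\le A^{-1}\operatorname{Var}_\pi f$, then $t_{\rm mix}(P;4,1/5)\ge A/256$.*

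*Proof.* Normalize so that $\operatorname{Var}_\pi f=1$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the spectral theorem gives $E(f(X_k)-f(X_0))^2\le k/A$.

By (F7), the median of $f$ exceeds its lower quartile by at least $1/4$. Start from $\pi$ conditioned on $f$ lying below that quartile. The probability that $f(X_k)$ exceeds the median is then at most $64k/A$. For $k\le A/256$, the total variation distance from $\pi$ is at least $1/4$. ∎

**Theorem 3.** *Let $\pi$ be any log-concave density on $\mathbb R^d$, and let $T=T(\pi)$.*

*(a) Every symmetric increment law $Q$ satisfies $t_{\rm mix}(P_Q;4,1/5)\ge T/256$.*

*(b) There are vectors $z_1,\dots,z_n$, with $n\le4d^2$, for which Algorithm 2.1 satisfies*
$$t_{\rm mix}(P;M,\delta)\le C\,T\log^{17}(CTM/\delta)\qquad\text{for all }M\ge1,\ 0<\delta\le1/2 .$$

*Proof.* For (a), apply Lemma 6.1 to $f(x)=\theta\cdot x$, where $\theta$ attains $\gamma(Q)\le1/T$.

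For (b), choose $Q$ with $\gamma(Q)\ge1/(2T)$. Put $\hat z=z/\|z\|_\pi$, with $\hat0=0$. Since $s^2e^{-s/2}\le3$ for $s\ge0$, Lemma 2.1 gives $a_\pi(z)zz^\top\preceq3\hat z\hat z^\top$. Therefore
$$\int\hat z\hat z^\top\,Q(dz)\succeq\frac\Sigma{6T}.$$
By Carathéodory's theorem, the integral is a convex combination $\sum_{i=1}^N\omega_i\hat z_i\hat z_i^\top$ with $N\le d(d+1)/2+1\le2d^2$.

List each $\hat z_i$ exactly $\lceil N\omega_i\rceil$ times. The list has length $n\le2N$ and satisfies (5.1) with $\gamma=1/(12T)$. Apply Theorem 2 with $h=1$, and use $d\le4T$. ∎

### 6.2 Explicit proposals

A density is *unconditional* if it is invariant under changing the sign of any coordinate. Its coordinates need not be independent.

**Corollary 6.1.** *Let $\pi$ be unconditional and log-concave, with coordinate standard deviations $\sigma_1,\dots,\sigma_d$. Algorithm 2.1 with $z_i=\sigma_ie_i$ satisfies*
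$$t_{\rm mix}(P;M,\delta)\le Cd\log^{17}(dM/\delta).$$

*Proof.* On each line parallel to $e_i$, the density is largest at $x_i=0$. Thus $\|e_i\|_\pi$ is twice the $i$-th marginal density at zero, which is at most $2/\sigma_i$ by (F7). Since $\Sigma$ is diagonal, Theorem 2 applies with $h=1/2$ and $\gamma=1/(4d)$. ∎

The same proof works if the $\sigma_i$ are known only up to constant factors. For an arbitrary log-concave target, the choice $z_i=e_i$ gives Theorem 2 with
$$h^{-1}=\max_i\|e_i\|_\pi,\qquad\gamma^{-1}=d\,\|\Sigma\|_{op}\max_i\|e_i\|_\pi^2 .$$

Nearly linear mixing is not possible for every target. Ball (1991) constructed convex bodies of volume one whose hyperplane projections all have volume at least $c\sqrt d$. Their uniform laws satisfy $\|z\|_\pi\ge c\sqrt d\,|z|$, so $|z|^2a_\pi(z)\le C/d$. Every body of volume one has $\operatorname{tr}\Sigma\ge cd$, and hence $T(\pi)\ge cd^2$ for these bodies.

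## 7 Comparison with Gaussian RWM, additive TMCMC and Gibbs sampling

**Theorem 4.** *Let $d=2N\ge4$, and let $\pi$ be uniform on*
$$\mathcal K=\{(x,y)\in\mathbb R^N\times\mathbb R^N:\|x\|_\infty+\|y\|_\infty\le1\}.$$
*Algorithm 2.1 with $z_i=e_i$ has $t_{\rm mix}(P;4,1/5)\le Cd\log^{17}d$. Each of the following has $t_{\rm mix}(P;4,1/5)\ge cd^2$:*

*(a) RWM with any symmetric log-concave increment law, including every centered Gaussian law;*

*(b) additive TMCMC with $b\in\{-1,1\}^d$ and any law for $\epsilon$;*

*(c) any reversible chain that picks a coordinate independently of the state and changes only that coordinate.*

*Class (c) contains an additive chain with $\gamma(Q)\ge1/(32\,T(\pi))$.*

*Proof.* The body has $4N^2$ congruent facets $\pm x_i\pm y_j=1$, each at distance $1/\sqrt2$ from the origin. Each therefore has area $\sqrt2\,d\operatorname{vol}(\mathcal K)/(4N^2)$. Summing over the facets gives, for $z=(u,v)$,
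$$\|z\|_\pi=\frac2N\sum_{i,j}\max\{|u_i|,|v_j|\}\ge\|z\|_1,\qquad\|e_i\|_\pi=2 .$$
The coordinates have a common variance, which lies in $[1/32,1]$ by Lemma 2.1. Since $\Sigma$ is diagonal, Theorem 2 applies with $h=1/2$ and $\gamma=1/(4d)$. This proves the upper bound.

For the lower bounds we use Lemma 6.1. The ESJD of coordinate $i$ is at most $\int(z\cdot e_i)^2e^{-\|z\|_1/2}Q(dz)$. In case (b), this is at most $\sup_\epsilon\epsilon^2e^{-d\epsilon/2}\le3/d^2$.

In case (a), write $e^{-\|z\|_1/2}Q(dz)=p\,\tilde Q(dz)$, where $\tilde Q$ is a log-concave probability measure. Some $i$ satisfies $\tilde E|Z\cdot e_i|\le\tilde E\|Z\|_1/d$. By (F7), the ESJD of this coordinate is at most
$$Cp\,\tilde E\|Z\|_1^2/d^2\le3C/d^2 .$$

In case (c), take $f(x,y)=\|x\|_\infty$. Its law is $\mathrm{Beta}(N,N+1)$, which is log-concave with variance at least $1/(18N)$. The value of $f$ can decrease only if the chosen coordinate carries the largest $|x_i|$. It then decreases by at most the gap between the two largest $|x_i|$.

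Given $f$, the other $N-1$ values $|x_i|$ are independent and uniform on $[0,f]$. The gap therefore has second moment at most $2/N^2$, and it is independent of the maximizing index. By reversibility, increases and decreases contribute equally, so $E(f(X_1)-f(X_0))^2\le4/N^3$. Lemma 6.1 applies with $A=N^2/72$.

Finally, let $Q$ be uniform on the vectors $\pm e_i/2$. Each has acceptance rate at least $1/2$, so $\gamma(Q)\ge1/(8d)\ge1/(32\,T(\pi))$. ∎

Inequality (5.3) also bears on the comparison in Dey and Bhattacharya (2019). They took the small scale of the Cauchy RWM, together with their simulations, as evidence of much higher complexity.

Fix $M$ and $\delta$, and let the target be an isotropic log-concave product, or isotropic, unconditional and log-concave. In both cases $\|e_i\|_\pi\le2$. The argument of Theorem 2, with (5.3) in place of (5.2), then applies to independent Cauchy increments of a fixed scale of order $1/(d\log^4d)$. It shows that they mix in $O(d\log^{10}d)$ steps. A small Cauchy scale thus costs at most logarithmic factors here, and the support need not be transformed.

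## 8 Summary and conclusion

For every log-concave target, the largest attainable ESJD determines the optimal warm-start mixing time of additive Metropolis chains, up to logarithmic factors. A proposal with nearly maximal ESJD can mix slowly. However, combining its moves with independent Cauchy coefficients and one random scale gives the predicted speed. For unconditional targets this yields an explicit, nearly linear sampler, while three standard families can need quadratically many steps.

The upper bounds concern warm starts and do not assert a spectral gap. The logarithmic exponents are large and have not been optimized, so the bounds say little about moderate dimensions. For a general target, the vectors in Theorem 3(b) depend on $\pi$, and we have not given an efficient way to find them.

## Appendix

### A one-dimensional estimate

**Lemma A.1.** *Let $I=[a,b]$ have length at most 1, let $G,g\in C^1(I)$, and let $0<\eta\le1/2$. Put $B=g(a)^2+g(b)^2+\int_I|(g^2)'|$. Then*
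$$\Big(\int_IG'g\Big)^2\le CB\Big[\log(1/\eta)\iint_{I^2}\frac{(G(s)-G(s'))^2}{(s-s')^2}\,ds\,ds'+\eta\int_I(G')^2\Big].$$

*Proof.* In this proof, $\pi$ is the usual constant. Dilate $I$ to $[0,\pi]$. This does not increase $\int(G')^2$ and leaves the other quantities unchanged. Extend $G$ evenly and $g$ oddly, with period $2\pi$, and write $G=\sum c_k\cos ks$ and $g=\sum b_k\sin ks$. Parseval's identity gives
$$\int_IG'g=-\frac\pi2\sum kc_kb_k,\qquad\int_I(G')^2=\frac\pi2\sum k^2c_k^2,$$
and
$$c\sum kc_k^2\le\int_{-\pi}^\pi\!\int_{-\pi}^\pi\frac{(G(s+h)-G(s))^2}{h^2}\,ds\,dh\le4\iint_{I^2}\frac{(G(s)-G(s'))^2}{(s-s')^2}\,ds\,ds'.$$
The last inequality holds because folding the circle onto $I$ does not increase distances.

The function $g|g|$ has total variation $2B$ over a period. Since $(u-v)^2\le2\big|u|u|-v|v|\big|$, for $h>0$ we have
$$4\pi\sum b_k^2\sin^2(kh/2)=\int_{-\pi}^\pi(g(s+h)-g(s))^2ds\le4hB .$$
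Taking $h=\pi2^{-i-1}$ gives $\sum_{2^i\le k<2^{i+1}}b_k^2\le2^{-i}B$. With $m=\lceil\log_2(1/\eta)\rceil$, it follows that
$$\sum_{k<2^m}kb_k^2\le2mB,\qquad\sum_{k\ge2^m}b_k^2\le2\eta B .$$
Split $\sum kc_kb_k$ at $2^m$ and apply Cauchy–Schwarz to each part. ∎
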